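# A Tight Logarithmic Bound for Balancing Queues Online in Saturated Two-Phase Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents travel through a network of $n$ switches, each of which divides its green time between two phases. Links have arbitrary rates, agents turn in fixed proportions, and an adversary adds and removes agents in every round. Suppose that a schedule that knows the future keeps the network saturated and every queue within $B$ of its target length. We present a centralized online algorithm that, given $B$, keeps every queue within $(B+4A)(\log_2 n+\log_2\log_2 n+O(1))$ of its target, provided that the targets are large enough to absorb this deviation. Here $A$ bounds the total rate into and out of a link. The algorithm takes polynomial time per round and uses no extra green time. No online algorithm guarantees less than $B(\log_2 n-1)$ in all networks, so the leading constant is optimal when $B$ is large compared with $A$. Without knowing $B$, and with no condition on targets, we obtain a longest queue of $O((\phi+A)\log n)$ whenever some saturated schedule attains $\phi$. Next, we present a local algorithm for networks with unit rates and no turning. It shows that, for large targets, the optimal deviation in the $m\times m$ torus is $B\log_2 m+O(B+\log m)$, whereas max-pressure control can be forced to $B(m-1)$. Finally, with three phases per switch, some networks force a deviation of $\Omega(Bn^{1/6})$.

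## 1 Introduction

Mobile agents that patrol the cycles of a graph must take turns wherever two cycles cross. A switch that shortens one queue lengthens others, and the effect spreads through the network. Aliasgari, Englert and Morales-Ponce [1] asked whether the switches can keep the agents evenly distributed. They considered a closed torus in which agents go straight and which is *saturated*, meaning that every queue is long enough to use any green time it receives. They showed that certain conflict cycles conserve their number of agents, and they gave centralized and local algorithms for reducing the longest queue. As further work they proposed turning, rates, and agents that appear and disappear.

Once agents appear and disappear, there is no final configuration to reach, and the switches must act without knowing the coming traffic. How much longer are the queues because of this ignorance? We answer this question in the worst case, for arbitrary topologies, by comparing with the best saturated schedule that knows the future. The difficulty is that a saturated network has no spare capacity. If the best schedule gives all the green time of a switch to one street, then an algorithm that has fallen behind on that street cannot catch up.

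Suppose that the best schedule stays within $B$ of the target lengths, and that the targets are large enough for the queues not to run dry. We show that every online algorithm can be forced to deviate by $B\lceil\log_2 m\rceil$ in a torus with $m$ columns (Theorem 5.1). Next, we present a centralized algorithm that, given $B$, deviates by at most $(1+o(1))(B+4A)\log_2 n$ in every network of two-phase switches, with any rates and turning proportions (Theorem 6.5). The parameter $A$ bounds the rates and equals 2 in the model of [1]. Hence the optimal ratio over all such networks is $(1+o(1))\log_2 n$ as $n$ and $B/A$ grow. A variant needs neither $B$ nor large targets, and bounds the longest queue up to a factor $O(\log n)$ and an additive $O(A\log n)$ (Theorem 6.6).

For unit rates and no turning, we present a local algorithm in which anonymous switches, knowing $B$ and a bound on the diameter, talk only to their neighbors. It matches the lower bound in the square torus up to an additive $O(B+\log m)$ (Theorem 7.2). The standard max-pressure rule is exponentially worse there (Theorem 5.2). The restriction to two phases is necessary, since with three phases the ratio can be polynomial in $n$ (Theorem 5.3).

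Both algorithms follow one principle. Every conflict path has a budget, and two paths joined together have a noticeably smaller budget than the sum of their own. A switch that sees several paths close to their budgets relieves the smallest one. If this choice hurt a larger path that had really exhausted its budget, then the two paths together would already be over theirs.

#### Organization of the paper

Section 2 defines the model and the problem, and Section 3 reviews related work. Section 4 introduces conflict walks. The lower bounds are proved in Section 5. Sections 6 and 7 contain the centralized and the local algorithm, and Section 8 lists open problems.

## 2 Model

A network is a directed multigraph $G=(V,E)$ with $n\ge2$ vertices, called switches. Logarithms have base 2. Each link $e$ has a queue, a rate $c_e>0$ and a phase $\sigma_e\in\{+1,-1\}$. In round $r$, each switch $v$ chooses $x_v(r)\in\{-1,0,1\}$, and every link $e$ entering $v$ receives the green time $g_e(r)=1+\sigma_ex_v(r)$. Thus the two phases share two units of green time.

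A proportion $P_{fe}\ge0$ of the agents released by link $f$ enters link $e$. We require $\sum_eP_{fe}\le1$, and $P_{fe}=0$ unless $e$ leaves the switch that $f$ enters. At the end of round $r$, an adversary adds $\xi_e(r)$ agents to $e$, where a negative value is a removal. Queue lengths are real numbers. Let
$$A=\max_e\Big(c_e+\sum_fP_{fe}c_f\Big).$$

**Definition** *(Queue lengths).* Link $e$ releases $d_e(r)=\min(w_e(r),c_eg_e(r))$ agents in round $r$, and its length becomes
$$w_e(r+1)=\max\Big(0,\;w_e(r)-d_e(r)+\sum_fP_{fe}d_f(r)+\xi_e(r)\Big).$$
Its *nominal length* assumes that all green time is used: $q_e(0)=w_e(0)$ and
$$q_e(r+1)=q_e(r)-c_eg_e(r)+\sum_fP_{fe}c_fg_f(r)+\xi_e(r).$$

A schedule is *saturated* if $w_e(r)\ge2c_e$ for all links and all rounds under consideration.

In a *ring network*, the links are partitioned into directed cycles, all rates are 1, and every released agent enters the next link of its cycle. A torus is a ring network whose horizontal links have phase $+1$ and whose vertical links have phase $-1$. The rings may have any directions. The torus with $\xi=0$ is the model of [1].

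**Lemma 2.1.** *Consider rounds $0,\dots,R$.*

*(a) If the schedule is saturated, or if $q_e\ge2c_e$ for all links throughout, then $w=q$.*

*(b) If $|q_e|\le X$ for all links throughout, then $w_e\le2X+2A$.*

**Proof.** (a) If $w_e(r)=q_e(r)\ge2c_e$ for all $e$, then $w_e(r+1)=\max(0,q_e(r+1))$. By hypothesis one of the two new lengths is positive, so they are equal.

(b) We show by induction that $w_e\le q_e+X+2A$. Since $c_eg_e\le2A$ and $q_e\ge-X$,
$$w_e-d_e=\max(0,w_e-c_eg_e)\le q_e+X+2A-c_eg_e.$$
Moreover, $d_f\le c_fg_f$ for every $f$. Hence $w_e(r+1)\le\max(0,q_e(r+1)+X+2A)$, and the second term is nonnegative. ∎

**Problem Statement.** Each link has a given target length $k_e$. Let $z_e=q_e-k_e$. The *imbalance* of a schedule up to round $R$ is $\max_{r\le R}\max_e|z_e(r)|$. Let $\mathrm{OPT}(R)$ be the least imbalance of any schedule for the given sequence $\xi$, even allowing fractional choices $x_v\in[-1,1]$. An *online* algorithm chooses $x(r)$ knowing only $w(0)$ and $\xi(0),\dots,\xi(r-1)$.

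**Problem:** Determine the least imbalance that an online algorithm can guarantee on all inputs with $\mathrm{OPT}(R)\le B$.

By Lemma 2.1(a), an imbalance bound $X$ applies to the actual lengths whenever all targets are at least $X+2A$. Our upper bounds hold for every sequence $\xi$. In particular, $\xi$ may include random departures from the turning proportions, and the comparison is then with the best schedule for the realized sequence.

## 3 Related Work

The max-weight rule of *Tassiulas* and *Ephremides* [2], adapted to traffic lights as max-pressure control by *Varaiya* [3], stabilizes stochastic traffic that lies strictly inside the capacity region. *Andrews*, *Jung* and *Stolyar* [4] study its stability under adversarial traffic at critical load. These are stability results, and they do not bound the longest queue by a small multiple of the optimum.

Logarithmic competitive ratios for buffer sizes are known for one server shared by many queues [5], and for routing to one destination on lines and cycles [6]. *Chrobak et al.* [7] minimize buffers under a conflict graph, where work leaves the system once it is served. In our problem, streets compete for green time and served agents continue to other switches.

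The closest techniques come from gradient clock synchronization, introduced by *Fan* and *Lynch* [8]. *Lenzen*, *Locher* and *Wattenhofer* [9] proved that the optimal skew between neighbors is logarithmic in the diameter $D$. We borrow from this work the halving argument of Theorem 5.1, the budget $d\log(D/d)$ for paths of length $d$, and its division into levels (see also [10]).

The upper bounds known to us there need the available rate correction $\mu$ to exceed the drift $\rho$. They have $\mu/\rho$ as the base of the logarithm, and [11], for instance, assumes $\mu>2\rho$; see also [12]. In our problem the unknown optimal schedule plays the role of the drift. It is exactly as fast as the algorithm, which corresponds to $\mu=\rho$, where those bounds give nothing. Section 7 handles this case in a synchronous model by relaying information along paths. Section 6 handles links whose two ends have different weights, which do not arise for clocks.

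Eliminating variables along paths and cycles of two-variable constraints goes back to *Shostak* [13]. Theorem 5.3 uses the classical Hadamard lower bound for discrepancy [14].

## 4 Conflict Walks

Fix a *reference schedule* $x^*$ with deviations $z^*_e$, where $|z^*_e|\le B$. The algorithms do not know it. The *lead* of an algorithm at switch $v$ is
$$y_v(r)=\sum_{t<r}\big(x_v(t)-x^*_v(t)\big).$$
It starts at 0 and changes by at most 2 per round. Subtracting the nominal dynamics of the two schedules gives, for $e=(u,v)$,
$$z_e=z^*_e+\ell_e(y),\qquad \ell_e(y)=\Big(\sum_fP_{fe}c_f\sigma_f\Big)y_u-c_e\sigma_e\,y_v. \tag{1}$$
Thus the algorithm must keep the linear forms $\ell_e(y)$ small, and it observes each with error at most $B$. Each form has at most two terms, whose coefficients sum to at most $A$ in absolute value.

A *literal* is a pair $a=(v,\pm)$. Its value is $y_a=\pm y_v$, and $\bar a$ is the opposite literal. The switch $v$ *brakes* $a$ by choosing $x_v=\mp1$. Then $y_a$ does not increase in that round, whatever the reference does.

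**Definition** *(Conflict graph).* The vertices are the $2n$ literals. Take a link $e$ for which both coefficients in (1) are nonzero, and a sign $s$. Write $s\,\ell_e(y)=\beta y_b-\alpha y_a$ with $\alpha,\beta>0$. Each of the two ways to do so gives an arc $a\to b$ with coefficients $\alpha,\beta$ and *reading* $s\,z_e$. The two arcs, $a\to b$ and $\bar b\to\bar a$, are *mirrors* of each other.

**Definition** *(Conflict walk).* A walk $W$ is a sequence of arcs $a_0\to\dots\to a_d$ with multipliers $\mu_1,\dots,\mu_d>0$ such that $\mu_i\beta_i=\mu_{i+1}\alpha_{i+1}$. Call this number $\gamma_i$, and let $\gamma_0=\mu_1\alpha_1$ and $\gamma_d=\mu_d\beta_d$. The *mass* of $W$ is $|W|=\sum_i\mu_i$, and its *value* is
$$W(y)=\sum_i\mu_i\big(\beta_iy_{a_i}-\alpha_iy_{a_{i-1}}\big)=\gamma_dy_{a_d}-\gamma_0y_{a_0}.$$
Its *reading* $\widehat W$ is the sum of the readings of its arcs, weighted by the $\mu_i$.

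These walks are weighted and signed versions of the conflict paths of [1]. Only the switches at the two ends can change the value, and by (1),
$$|\widehat W-W(y)|\le B|W|. \tag{2}$$

The literal $a_d$ is the *head* of $W$. A walk is *short* if it has at most $2n$ arcs. It is *normalized* if $\gamma_d=1$, and then $|W|\ge1/A$. Mirroring all arcs and reversing their order gives a walk with head $\bar a_0$ and the same multipliers, value and reading.

A *combination* is a form $\sum_e\nu_e\ell_e$, and its mass is $\sum_e|\nu_e|$. With turning, going around a cycle need not cancel, but it leaves only one variable.

**Lemma 4.1.** *Suppose that $W$ visits a literal twice. By deleting some arcs and possibly decreasing the multipliers of others, one obtains a walk $W'$ with fewer arcs, possibly none, such that the form $W(y)-W'(y)$ is a multiple of a single variable. This form is a combination of mass at most $|W|-|W'|$.*

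**Proof.** Let $a_i=a_j$ with $i<j$, and delete the arcs $i+1,\dots,j$. If $\gamma_i\ge\gamma_j$, multiply the first $i$ multipliers by $\gamma_j/\gamma_i$. The result is a walk, and only the coefficient of $y_{a_0}$ in its value has changed. Otherwise, multiply the last $d-j$ multipliers by $\gamma_i/\gamma_j$, which changes only the coefficient of $y_{a_d}$. The removed multipliers sum to $|W|-|W'|$. ∎

Let $\rho_v$ be the least mass of a combination that is identically equal to $y_v$, or $\infty$ if there is none. Clearly $\rho_v\ge1/A$. If $\rho_v$ is finite, we find an optimal combination by linear programming and put $\hat y_v=\sum_e\nu_ez_e$. By (1),
$$|\hat y_v-y_v|\le B\rho_v. \tag{3}$$

## 5 Lower Bounds

In this section $B$ is a positive integer, all targets and initial lengths equal an integer $k$, and all inputs are integral.

**Theorem 5.1.** *Consider a torus with $m\ge3$ columns and at least two rows, and let $k\ge B+2$. For every online algorithm, even a randomized one, there is an input on which a saturated schedule keeps all queues within $B$ of $k$, while the expected longest queue of the algorithm reaches $k+B\lceil\log m\rceil$.*

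**Proof.** Fix a horizontal ring and number the columns $0,\dots,m-1$ in its direction. The reference acts identically at all switches of a column, and we never perturb vertical links, so its vertical queues stay at $k$. Every other horizontal ring receives the perturbations of the fixed ring if it has the same direction, and their negatives otherwise. Hence it suffices to describe the fixed ring. There, the reference queue on $(i-1,i)$ changes by $x^*_{i-1}-x^*_i+\xi$ per round.

Let $J=\lfloor\log(m-1)\rfloor$. There are $J$ stages. Each begins with all reference queues at $k$ and with an interval $[u,v]$ of $d=v-u$ links, initially $[0,2^J]$. The stage lasts $Bd/2$ rounds and uses a fresh fair coin $\varepsilon\in\{\pm1\}$.

- The reference plays $x^*_u=-1$ and $x^*_v=1$ throughout. In every round, the adversary cancels the effect by adding one agent to each of $(u,u+1)$ and $(v-1,v)$, and removing one from each of $(u-1,u)$ and $(v,v+1)$.
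- For $u<i<v$, the reference plays $x^*_i=\varepsilon$ in the first $B\min(i-u,v-i)$ rounds. All its other choices are 0.

The reference queues stay within $B$ of $k$. They end at $k-\varepsilon B$ on the left half of the interval and at $k+\varepsilon B$ on the right half. In the last round, the adversary restores them to $k$ by adding $B$ agents to each link of one half and removing $B$ from each link of the other. The half that receives agents is the next interval.

Let $S$ be the number of agents that the algorithm has in the interval, minus $kd$. In each round at most two agents leave through $v$ and two are added. So $S$ does not decrease before the restoring step. All decisions of the algorithm during the stage are independent of $\varepsilon$, and each half is chosen with probability $1/2$. Therefore the surplus $S'$ of the next interval satisfies
$$\mathbb E[S']\ge\mathbb E[S]/2+Bd/2.$$
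The expected surplus per link thus grows by at least $B$ per stage.

The last stage selects a single link, to which we add $2B$ agents instead of $B$. The reference has $k+B$ agents there. The algorithm has at least $k+(J+1)B$ in expectation, and $J+1=\lceil\log m\rceil$. Some fixed outcome of the coins attains this bound. ∎

The inputs in this proof do not depend on $k$, and $w=q$ when $k$ is large. So the same bound holds for the imbalance. With two rows it is at least $B(\log n-1)$. With $k=B+2$, the theorem gives a ratio $\Omega(\log n)$ for the longest queue itself.

In a torus, *max-pressure* gives both units of green time to the incoming link with the larger pressure, which is its length minus the length of its successor. Ties are broken by any deterministic rule.

**Theorem 5.2.** *In the $m\times m$ torus with $m\ge3$ and $k$ large enough, there is an input with $\mathrm{OPT}\le B$ on which max-pressure has imbalance at least $B(m-1)$.*

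**Proof.** The rule is deterministic, so the reference can copy it at any switch and leave the lead there unchanged. Through $\xi$, the adversary can set the deviations $z^*_e$ to any integers in $[-B,B]$. We keep the lead equal to a value $y_i$ on column $i$, with $y_0=0$.

Suppose that $y_{i-1}-2y_i+y_{i+1}>-2B$ for some $i\ne0$. Set $z^*=B$ on the horizontal links entering column $i$, $z^*=-B$ on those leaving it, and $z^*=0$ elsewhere. By (1), the horizontal pressure in column $i$ is $y_{i-1}-2y_i+y_{i+1}+2B>0$, and the vertical pressure is 0. So max-pressure plays 1 there. The reference plays 0 there and copies it elsewhere, and $y_i$ grows by one.

Repeat this until two adjacent columns have leads that differ by at least $B(m-1)$. This must happen. Otherwise the leads stay bounded, and the process stops with $y_{i-1}-2y_i+y_{i+1}\le-2B$ for all $i\ne0$. Summing gives $y_1+y_{m-1}\ge2B(m-1)$, a contradiction. Finally, set $z^*=0$ and apply (1). The input is finite, so $w=q$ for large $k$. ∎

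The next theorem is the only place where we leave the two-phase model. A switch shared by $h\le3$ rings now divides $h$ units of green time among them.

**Theorem 5.3.** *For infinitely many $n$ there is such a ring network with $n$ switches in which, for $k$ large enough, every online algorithm has expected imbalance $\Omega(Bn^{1/6})$ on some input with $\mathrm{OPT}\le B$.*

**Proof.** Let $M$ be a power of 2, and let $H$ be an $M\times M$ Hadamard matrix whose last column has all entries $-1$. The network has the following parts.

- For each $j$, a ring $X_j$ passes through switches $t_j,s_{1j},\dots,s_{Mj}$.
- Each pair $s_{ij},s_{i,j+1}$ is joined by a *connector*. This is either one ring with two links, or two such rings that meet at a new switch.
- For each $i$, a ring $Y_i$ with $2M^2$ links passes through $s_{iM}$ and otherwise through new switches. The switch $o_i$ opposite to $s_{iM}$ lies on no other ring.
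- Each $t_j$, and each remaining switch of $Y_i$, has a private ring consisting of one loop.

Thus $n=\Theta(M^3)$. Define the lead of a ring at a switch as the green time it has received there from the algorithm, minus that from the reference. The leads at a switch sum to zero, so the lead at $o_i$ is 0. Along a link $e$, the lead of a ring drops by $z_e-z^*_e$.

Let $y_j$ be the lead of $X_j$ at $t_j$. If leads were constant along each ring, then the lead of $Y_i$ at $s_{iM}$ would be $\sum_j\pm y_j$, with last sign $-$. Changing the type of a connector reverses the signs of all terms before it. We choose the types so that this sum is $(Hy)_i$.

Now suppose that $z^*=0$ and that $|z_e|\le X$ for all $e$. The errors along the rings $X_j$, along the connectors, and along $Y_i$ from $s_{iM}$ to $o_i$ give
$$|(Hy)_i|\le(M^2+2M+M^2)X\le4M^2X. \tag{4}$$

By default, the reference gives every ring one unit. There are $M$ stages of $BM^2$ rounds each. In stage $j$ it draws a fair coin $\varepsilon_j\in\{\pm1\}$ and gives $X_j$ the green time $1+\varepsilon_j$ at all of its switches. It compensates by changing the green time by $\pm1$ on every ring of the connectors after $s_{ij}$, and on $Y_i$. The loops absorb the remaining changes. On $Y_i$, a switch at distance $d$ from $o_i$ takes part only in the first $Bd$ rounds.

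Only the queues of the rings $Y_i$ are changed by this, each by at most $B$, and the adversary restores them in the last round of the stage. In all later rounds, the reference continues to give $X_j$ the green time $1+\varepsilon_j$ at $t_j$ alone, and the adversary cancels the effect on the two adjacent links.

The decisions of the algorithm up to the end of stage $j$ are independent of $\varepsilon_j$. Hence $\mathbb E[-\varepsilon_jy_j]=BM^2$ at that time. Afterwards $-\varepsilon_jy_j$ cannot decrease, because $1+\varepsilon_j$ is an extreme green time at $t_j$. At the end, $z^*=0$ and $\mathbb E\|y\|_1\ge BM^3$. Since $\|Hy\|_\infty\ge\|y\|_2\ge\|y\|_1/\sqrt M$, inequality (4) gives $\mathbb E[X]\ge B\sqrt M/4$. ∎

## 6 Balancing the Queues in Networks with Turning

In this section we treat arbitrary two-phase networks. Let
$$\lambda=\lceil\log 2n\rceil,\qquad \eta=1/\lambda,\qquad N=4n(\lambda+1),\qquad \delta=B+4A,\qquad \kappa=(1+\eta)^3\delta.$$
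Write $\log^+=\max(0,\log)$. The *budget* of a walk with multipliers $\mu_i$ is
$$\tau(W)=\kappa\big(3|W|+\Lambda(W)\big),\qquad \Lambda(W)=\sum_i\mu_i\log^+\frac{N\mu_i}{|W|}.$$
The empty walk has budget 0. The budget scales linearly with the multipliers. Per unit of mass, it is smaller when the mass is spread over many arcs.

**Lemma 6.1.** *(a) If $W'$ arises from $W$ by deleting arcs and decreasing multipliers, then $\tau(W')\le\tau(W)-\delta(|W|-|W'|)$.*

*(b) If the walk $WU$ is the concatenation of short walks $W$ and $U$, then*
$$\tau(WU)\le\tau(W)+\tau(U)-2(1+\eta)^2\delta\min(|W|,|U|).$$

**Proof.** (a) The claim is clear if $W'$ is empty. Otherwise, each logarithm grows by at most $\log(|W|/|W'|)$. Hence
$$\Lambda(W')\le\Lambda(W)+|W'|\log\frac{|W|}{|W'|}\le\Lambda(W)+2(|W|-|W'|).$$
The claim follows because $\kappa\ge\delta$.

(b) By symmetry, let $t=|U|/|W|\le1$. Call an arc *heavy* if the argument of its logarithm, in its own walk, is at least 2. The other arcs of a short walk carry at most a fraction $4n/N$ of its mass. So the heavy arcs carry at least a fraction $1/(1+\eta)$.

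Concatenation increases no logarithm. In $W$ it divides the arguments by $1+t\le2$, so the logarithm of a heavy arc drops by $\log(1+t)\ge t$. In $U$ it divides them by $1+1/t\ge2$, so the logarithm of a heavy arc drops by at least 1. The total drop in $\Lambda$ is at least $(t|W|+|U|)/(1+\eta)=2|U|/(1+\eta)$. Multiplying by $\kappa$ gives the claim. ∎

The *score* of a walk is $(\widehat W-\tau(W))/|W|$. It can be computed from the observed lengths. A *candidate* at $v$ is a nonempty, short, normalized walk whose head is a literal of $v$. We would like each switch to relieve its lightest candidate of score above $-\delta$. To obtain a polynomial running time, we allow a small error.

**Definition** *(Selection).* A selection at $v$ is either nothing or one candidate $U$, subject to two conditions.

1. A selected candidate has score above $-(1+\eta)\delta$.
2. For every candidate $W$ of score above $-\delta$, a candidate $U$ is selected and $|U|\le(1+\eta)|W|$.

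> **Algorithm 1** (for each switch $v$, in each round)
> 1. Compute a selection at $v$.
> 2. If a candidate is selected, brake its head.
> 3. Otherwise, if $\rho_v<\infty$, set $x_v=-\operatorname{sign}\hat y_v$.
> 4. Otherwise, set $x_v=0$.

We say that the lead $y$ is *good* if

- **(G1)** $|y_v|\le\delta\rho_v$ for every switch $v$, and
- **(G2)** $W(y)\le\tau(W)$ for every short walk $W$.

By (G1) and the definition of $\rho_v$, a combination of mass $K$ that is a multiple of a single variable has value at most $\delta K$.

**Lemma 6.2.** *If $y$ is good, then $W(y)\le\tau(W)$ for every walk $W$.*

**Proof.** We use induction on the number of arcs. A walk that is not short repeats a literal, so take $W'$ from Lemma 4.1. By (G1), the induction hypothesis and Lemma 6.1(a),
$$W(y)\le W'(y)+\delta(|W|-|W'|)\le\tau(W')+\delta(|W|-|W'|)\le\tau(W).\qquad∎$$

**Lemma 6.3.** *If $y(r)$ is good and $|z^*_e(r)|\le B$ for all $e$, then Algorithm 1 makes $y(r+1)$ good.*

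**Proof.** Write $y=y(r)$. By (2), a selected candidate $U$ satisfies $U(y)>\tau(U)-((1+\eta)\delta+B)|U|$. Since $4A|U|\ge4$, this gives
$$U(y)>\tau(U)-(2+\eta)\delta|U|+4. \tag{5}$$

*Claim 1. If a candidate $W$ with head $a$ has $W(y)>\tau(W)-4$, then $a$ is braked.*

By (2) and $4\le4A|W|$, the score of $W$ exceeds $-\delta$. So some $U$ with $|U|\le(1+\eta)|W|$ is selected. Suppose that its head is $\bar a$. Then the mirror of $U$ starts at $a$ with coefficient 1 and can be appended to $W$. By (5), the resulting walk has value
$$W(y)+U(y)>\tau(W)+\tau(U)-(2+\eta)\delta|U|.$$
By Lemma 6.1(b), its budget is at most $\tau(W)+\tau(U)-2(1+\eta)\delta|U|$. This contradicts Lemma 6.2. Hence the head of $U$ is $a$.

*Claim 2. If $a$ is a literal of $v$ and $y_a>\delta\rho_v-2$, then $a$ is braked.*

Since $A\rho_v\ge1$, we have $y_a>B\rho_v$. By (3), $\hat y_v$ has the sign of $y_v$. So $a$ is braked if nothing is selected. Suppose that a candidate $U$ with head $\bar a$ is selected. Then $U(y)+y_a$ is a multiple of a single variable, and it is a combination of mass at most $|U|+\rho_v$. However, (5) and $\tau(U)\ge3(1+\eta)\delta|U|$ give
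$$U(y)+y_a>\delta(|U|+\rho_v),$$
which contradicts (G1). This proves Claim 2.

A literal grows by at most 2 in a round, and it does not grow when braked. Thus Claim 2 preserves (G1).

For (G2), let $W$ be a nonempty short walk with slack $s=\tau(W)-W(y)\ge0$. Its value is $\gamma_dy_{a_d}+\gamma_0y_{\bar a_0}$. If $s<4\gamma_d$, then Claim 1 applies to $W$ after normalization, and the first term does not grow. Otherwise the first term grows by at most $2\gamma_d\le s/2$. The same argument for the mirror of $W$ shows that the second term grows by at most $s/2$. Hence the value stays within the budget. ∎

**Lemma 6.4.** *Suppose that the data are rational and that $|z_e|=O(\delta\log N)$ for all $e$. Then a selection can be computed in time polynomial in the encoding length of the network, $B$ and $z$.*

**Proof.** Let $\epsilon=1/(Cn^3)$ for a large constant $C$. Every multiplier of a candidate is a product of at most $4n$ arc coefficients and their inverses. Round each coefficient to a power of $1+\epsilon$. The multipliers then become powers of $1+\epsilon$, with relative error $O(n\epsilon)$, and only polynomially many powers can occur. Likewise, polynomially many guesses $K$ approximate the mass of every candidate within a factor $1+\epsilon$.

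Fix $K$, and round each rounded multiplier down to a multiple $\tilde\mu_i$ of $\epsilon K$. Call a candidate *admissible* if $|\sum_i\tilde\mu_i-K|\le C'n\epsilon K$. We choose the absolute constant $C'$ so that every candidate is admissible for its own guess.

An admissible candidate $W$ has mass $(1\pm O(n\epsilon))K$, and the vectors $(\tilde\mu_i/K)$ and $(\mu_i/|W|)$ are at $\ell_1$ distance $O(n\epsilon)$. Let $\zeta_i$ be the reading of its $i$th arc. The function $F_i(p)=p\,(\zeta_i-3\kappa-\kappa\log^+(Np))$ has Lipschitz constant $O(\delta\log N)$ on $[0,2]$. Therefore the score of $W$ differs from $\sum_iF_i(\tilde\mu_i/K)$ by $O(n\epsilon\delta\log N)$.

Dynamic programming, from the head backwards, finds an admissible candidate that maximizes this sum. The state consists of the number of arcs, the current literal, its rounded coefficient $\gamma$, and the sum of the $\tilde\mu_i$ so far. Logarithms are evaluated to precision $\epsilon$. Select the maximizer for the least $K$ whose maximum exceeds $-(1+\eta/2)\delta$, and select nothing if there is no such $K$. For large $C$, the error in the score is below $\eta\delta/2$, and the errors in the masses combine to a factor below $1+\eta$. Both conditions of a selection follow. ∎

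**Theorem 6.5.** *In every two-phase network, if $\mathrm{OPT}(R)\le B$, then the imbalance of Algorithm 1 with parameter $B$ up to round $R$ is at most*
$$B+\kappa(3+\log N)=(B+4A)\big(\log n+\log\log n+O(1)\big).$$
*For rational data, each round takes polynomial time.*

**Proof.** Take an optimal schedule as the reference. The initial lead 0 is good, so by Lemma 6.3 all leads up to round $R$ are good. If both coefficients of $\ell_e$ are nonzero, then (G2) for walks with one arc gives $|\ell_e(y)|\le\kappa(3+\log N)$. Otherwise (G1) gives $|\ell_e(y)|\le\delta$. The bound now follows from (1). Its second form uses $(1+\eta)^3\le1+7/\lambda$ and $\log N=O(\lambda)$. The bound also supplies the hypothesis of Lemma 6.4. ∎

Next, we remove the knowledge of $B$ and return to the actual longest queue.

**Theorem 6.6.** *In every two-phase network, an online algorithm that is given no bound on $\mathrm{OPT}$ has imbalance $O((\mathrm{OPT}(R)+A)\log n)$ up to every round $R$. Run with all targets 0, it has the following property. If some saturated schedule keeps all queues at most $\phi$ up to round $R$, then the algorithm keeps all queues at most $O((\phi+A)\log n)$ up to round $R$.*

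**Proof.** Let $b_r$ be the least number of the form $3^iA$, with $i\ge0$, such that $\mathrm{OPT}(r)\le b_r$. The algorithm computes it by linear programming from the past input, and runs Algorithm 1 with $B=2b_r$ in round $r$.

We claim that $y(r)$ is good for the parameter $2b_r$ relative to *every* reference of imbalance at most $b_r$ up to round $r$. This is clear for $r=0$. Let $x^*$ have imbalance at most $b_{r+1}$ up to round $r+1$. If $b_{r+1}=b_r$, apply Lemma 6.3.

Otherwise, take a reference $x^\circ$ of imbalance at most $b_r$ up to round $r$, and put $x^\circ(r)=x^*(r)$. Relative to $x^\circ$, the lead in round $r+1$ is good for the parameter $2b_r$. The leads relative to $x^\circ$ and $x^*$ differ by a vector $h$ with
$$|\ell_e(h)|=|z^\circ_e(r)-z^*_e(r)|\le b_r+b_{r+1}\le2(b_{r+1}-b_r).$$
The right side is the increase $\delta'$ of $\delta$. So $|y_v|$ changes by at most $\delta'\rho_v$ and $W(y)$ by at most $\delta'|W|$. The bounds in (G1) and (G2) grow by at least these amounts, which proves the claim.

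As $b_r\le3\max(A,\mathrm{OPT}(r))$, the imbalance bound follows as in Theorem 6.5. With targets 0, Lemma 2.1(a) gives $\mathrm{OPT}(R)\le\phi$, and Lemma 2.1(b) bounds the actual lengths. ∎

## 7 Local Algorithm

In this section we consider two-phase ring networks, in which all arc coefficients equal 1. A switch reads the values $z_e$ of its incident links and exchanges one message with each neighbor per round. For large targets these values are simply the actual lengths minus the targets. No identifiers are needed.

The switches know $B$ and an integer $D\ge1$ that bounds every finite distance in the conflict graph. One can always take $D=2n$. The conflict graph of the $m\times m$ torus consists of two copies of the undirected torus, so there we take $D=m$. Let $\Delta=B+4$.

Information from distance $d$ arrives about $d$ rounds late. The next lemma shows that this costs only a constant per link.

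**Lemma 7.1.** *Let $a_0\to\dots\to a_d$ be a sequence of arcs with $1\le d\le r+1$, and let the $i$th arc be read in round $r_i=r-d+i$. The sum of these readings differs from $y_{a_d}(r)-y_{a_0}(r)$ by at most $\Delta d-4$.*

**Proof.** By (1), up to an error of $Bd$ the sum equals
$$y_{a_d}(r)-y_{a_0}(r_1)+\sum_{i=1}^{d-1}\big(y_{a_i}(r_i)-y_{a_i}(r_{i+1})\big).$$
The last sum is at most $2(d-1)$ in absolute value, and so is $y_{a_0}(r_1)-y_{a_0}(r)$. ∎

We call such a sum a *delayed reading*. The budget for distance $d$ is now
$$\theta(d)=\Delta\,d\log(8D/d),\qquad\theta(0)=0.$$
It increases on $[0,2D]$. For $1\le d'\le d$, the inequality $\log(1+t)\ge t$ on $[0,1]$ gives
$$\theta(d)+\theta(d')-\theta(d+d')=\Delta\Big(d\log\big(1+\tfrac{d'}d\big)+d'\log\big(1+\tfrac d{d'}\big)\Big)\ge2\Delta d'. \tag{6}$$

Each literal $a$ has counters $h_1(a),\dots,h_D(a)$, initially $-\infty$, and $h_0(a)=0$ always.

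> **Algorithm 2** (each switch $v$ does in each round)
> 1. For both literals $a$ of $v$ and $d=1,\dots,D$, set $h_d(a)$ to the maximum, over arcs $b\to a$, of the current reading of the arc plus the previous round's $h_{d-1}(b)$.
> 2. Say that $a$ has an *alarm at $d$* if $h_d(a)>\theta(d)-\Delta d$.
> 3. Brake a literal that has an alarm at the least $d$. If there is no alarm, set $x_v=0$.
> 4. Send the counters to the neighbors.

**Theorem 7.2.** *In a two-phase ring network with $\mathrm{OPT}(R)\le B$, the imbalance of Algorithm 2 up to round $R$ is at most $B+(B+4)(\log D+3)$. Consequently, for integers $B\ge1$ and $m\ge3$, the least imbalance that an online algorithm can guarantee in the $m\times m$ torus lies between*
$$B\lceil\log m\rceil\qquad\text{and}\qquad B\log m+4B+4\log m+12.$$

**Proof.** By induction, $h_d(a)$ is the largest delayed reading of a sequence of $d$ arcs ending at $a$, provided that $d\le r+1$. We show that in every round
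$$y_a-y_b\le\theta(\operatorname{dist}(b,a)) \tag{7}$$
for all literals at finite distance. This holds in round 0. Assume it in round $r$, and consider a pair at distance $d\ge1$. If $y_a-y_b\le\theta(d)-4$, then (7) holds for this pair in the next round. So suppose that $y_a-y_b>\theta(d)-4$.

Since $y_a-y_b\le4r$ and $\theta(d)\ge12d$, we have $d\le r$. By Lemma 7.1, $a$ has an alarm at $d$. Suppose that $\bar a$ has an alarm at some $d'\le d$. Mirror the arcs responsible for it. By Lemma 7.1, there is a literal $b'$ within distance $d'$ of $a$ such that
$$y_{b'}-y_a>\theta(d')-2\Delta d'+4.$$
Adding the two inequalities and using (6), we get
$$y_{b'}-y_b>\theta(d)+\theta(d')-2\Delta d'\ge\theta(d+d')\ge\theta(\operatorname{dist}(b,b')),$$
contrary to (7). Hence $a$ is braked. The mirrored pair has the same distance and the same difference $y_{\bar b}-y_{\bar a}$, so $\bar b$ is braked too. Thus $y_a-y_b$ does not grow, and (7) is preserved.

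For single arcs, (7) gives $|\ell_e(y)|\le\theta(1)$, and the upper bound follows from (1). The lower bound is Theorem 5.1. ∎

Far fewer counters suffice if we give up a factor of 2.

**Theorem 7.3.** *Under the hypotheses of Theorem 7.2, let $J=\lceil\log D\rceil$. A local algorithm with $2(J+1)$ counters per switch and per message has imbalance at most $B+2(B+4)(J+2)$.*

**Proof.** For each level $j=0,\dots,J$, let $s_j=2\Delta(J-j+1)$ and $T_j=2^{j+1}\Delta$. Each literal keeps counters $H_j(a)$, initially 0. From its neighbors' previous values it computes
$$H_j(a)=\max\Big(0,\ \max_{b\to a}\big(H_j(b)+\text{reading}(b\to a)-s_j+\Delta\big)\Big).$$
Thus $H_j(a)$ is the maximum, over sequences of $d\le r+1$ arcs ending at $a$, of the delayed reading minus $(s_j-\Delta)d$. There is an alarm at level $j$ if $H_j(a)>T_j$. The switch brakes a literal with an alarm of least level, and plays 0 if there is none.

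We maintain $y_a-y_b\le s_j\operatorname{dist}(b,a)+T_j$ for all $j$. Suppose that $y_a-y_b>s_jd+T_j-4$, where $d=\operatorname{dist}(b,a)$. Then $1\le d\le r$, and $a$ has an alarm at level $j$ by Lemma 7.1. If $\bar a$ has an alarm at a level $i\le j$, caused by $d'$ arcs, then as before there is a literal $b'$ within distance $d+d'$ of $b$ such that
$$y_{b'}-y_b>s_jd+(s_i-2\Delta)d'+T_i+T_j.$$

- If $i<j$, then $s_i-2\Delta\ge s_j$, so level $j$ is violated.
- If $i=j<J$, then $s_j-2\Delta=s_{j+1}$ and $2T_j=T_{j+1}$, so level $j+1$ is violated.
- If $i=j=J$, then $y_{b'}-y_b>2T_J\ge s_JD+T_J$, so level $J$ is violated.

Hence $a$ is braked, and likewise $\bar b$, so the invariant is preserved. Level 0 gives $|\ell_e(y)|\le s_0+T_0=2\Delta(J+2)$. ∎

## 8 Conclusion

In saturated networks of two-phase switches, ignorance of future traffic costs a logarithmic factor in the queue lengths, even with turning and arbitrary rates. When $B$ is known and large compared with the rates, the factor for the imbalance is asymptotically $\log_2 n$ over all networks. It is $\frac12\log_2 n$ in the square torus without turning, where a local algorithm attains it.

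Three questions remain open. Our algorithm for turning is centralized, and we do not know whether a local one can match it. We compare only with saturated schedules, and a schedule that leaves green time unused may be harder to follow. Finally, the network of Theorem 5.3 is built for the purpose, and the ratio in the three-dimensional torus is unknown.
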